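# SPURIOUS LOCAL MAXIMA OF THE CONVOLUTIVE BOUNDED COMPONENT ANALYSIS OBJECTIVE FOR LONG SEPARATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For instantaneous mixtures, every local maximum of the volume ratio objective of Bounded Component Analysis is a perfect separator. This article asks whether the same holds for the convolutive objective of Inan and Erdogan, and shows that it does not. The setting is noiseless, with exact statistics and real sources whose domain is separable in space and time. For any number $p$ of sources and any FIR-equalizable channel, all sufficiently large separator lengths $M$ admit at least a constant times $M^p$ inequivalent non-separating local maxima. They persist when the separator is lengthened. The article also shows that any non-separating maximum that is stable under all small FIR perturbations lies at least $\frac12\log 2$ below the optimum, and is unstable under periodically time-varying perturbations of long period.

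***Index Terms***— Bounded Component Analysis, Convolutive Blind Source Separation, Local Maxima, Mahler Measure.

## 1. INTRODUCTION

Bounded Component Analysis (BCA) separates bounded, possibly dependent, sources by using the product structure of their domain [1]. The geometric approach of [2] compares the volumes of an ellipsoid and a box attached to the separator outputs. In [3], Inan and Erdogan adapted it to convolutive mixtures by integrating the log determinant of the output spectrum. They proved that the global maximizers are perfect separators and proposed a gradient iteration. Global optimality results for nonstationary variants followed in [4].

A gradient iteration is also affected by the local maxima, and for instantaneous mixtures these are understood. Pham and Vrins showed that the range criterion has no spurious maxima [5]. Inan, Erdogan and Cruces showed that the stationary points of instantaneous BCA algorithms are perfect separators or saddle points [6]. In blind equalization, Li, Liu and Ding distinguish optima caused by finite filter length from *inherent* ones, which survive with unrestricted filters [7]. The decision-directed criterion has inherent spurious optima, while the Godard criterion has none. Convex formulations are also available [8]. To our knowledge, the question has not been addressed for the objective of [3].

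The answer given in this article has two parts:

- The objective has inherent spurious local maxima, even for one source and an ideal channel. At these points an output is a combination of four delayed source samples with nearly equal magnitudes.
- Every inherent spurious maximum is separated from the optimum by a fixed gap, and owes its stability to the time invariance of the separator.

Section 2 describes the setup. Section 3 gives necessary conditions for a local maximum, and Section 4 constructs the spurious maxima. Section 5 treats time-varying separators and concludes.

## 2. CONVOLUTIVE BCA SETUP

We use the setting of [3], with $z$ denoting the unit delay.

- There are $p$ real, bounded, wide sense stationary sources, with diagonal range matrix $\Upsilon$. The log determinant of their power spectral density is integrable. The convex hull of the joint domain of any finite set of source samples is the product of the individual intervals.

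- The FIR channel $\mathbb H$ is equalizable: $\mathbb W_0\mathbb H=z^{d}I$ for some FIR $\mathbb W_0$ and some delay $d$.

- The separator $\mathbb W$ is FIR of order $M-1$, with outputs $o_1,\dots,o_p$. The normalized overall system is $Q(z)=\mathbb W(z)\mathbb H(z)\Upsilon=\sum_l Q(l)z^l$. The range $\mathcal R(o_m)$ equals $\|Q_{m,:}\|_1$, the sum of the magnitudes of all coefficients in row $m$.

- With $\mathbf P_o$ the output power spectral density, the objective is
$$J(\mathbb W)=\frac12\int_{-1/2}^{1/2}\log\det \mathbf P_o(f)\,df-\sum_{m=1}^p\log\mathcal R(o_m).$$

Let $\mu(q)=\frac1{2\pi}\int_0^{2\pi}\log|q(e^{i\theta})|\,d\theta$ be the logarithmic Mahler measure. The computation in [3] gives $J=J_{\max}+F(Q)$, where

$$F(Q)=\mu(\det Q)-\sum_m\log\|Q_{m,:}\|_1\le\sum_m\log\frac{\|Q_{m,:}\|_2}{\|Q_{m,:}\|_1}.\tag{1}$$

Scaling or delaying a row does not change $F$, so we allow negative powers of $z$. We always assume $\det Q\not\equiv0$. Then $Q$ is a *perfect separator* if each row has exactly one nonzero coefficient.

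We call $Q$ an *inherent local maximum* if it maximizes $F$ in an $\ell_1$ neighborhood within the space of all real Laurent polynomial matrices. It is *spurious* if it is not a perfect separator. A separator that realizes an inherent local maximum is a local maximum of $J$ at its own length and at every greater length.

## 3. NECESSARY CONDITIONS

The following theorem shows that an inherent local maximum cannot be an approximate separator without being an exact one.

**Theorem 1:** Let $Q$ be an inherent local maximum whose rows have unit $\ell_1$ norm. Then $\det Q$ has no zero on the unit circle. Each row either has a single nonzero coefficient or has no coefficient of magnitude above $1/2$. If $h$ rows are of the second kind, then $F(Q)\le-\frac h2\log2$.

**Proof:** For small $s\ne0$, let $w_s$ be the winding number of $\det Q$ on $|z|=e^s$. By Jensen's formula, $s\mapsto\mu(\det Q'(e^sz))$ is convex for any $Q'$, and its slope is the winding number. Hence, for $Q'$ near $Q$ within a fixed finite set of lags,
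$$\mu(\det Q')\ge\mu(\det Q'(e^sz))-sw_s,$$
with equality at $Q'=Q$. The right side is smooth, and its partial derivatives at $Q$ are
$$V_{mr}(l)=\oint_{|z|=e^s}z^l\,(Q(z)^{-1})_{rm}\frac{dz}{2\pi iz}.$$
Varying one coefficient at a time gives
$$|V_{mr}(l)|\le1,\qquad V_{mr}(l)=\operatorname{sgn}Q_{mr}(l)\ \text{ if }Q_{mr}(l)\ne0.\tag{2}$$
The argument principle yields $w_s=\sum l\,Q_{mr}(l)V_{mr}(l)=\sum l\,|Q_{mr}(l)|$. This is the same for both signs of $s$, so there is no zero on the unit circle.

Let $\mathcal Q$ be the doubly infinite block Toeplitz matrix of $Q$, and let $\mathcal V=\mathcal Q^{-1}$. By (2), $|\mathcal V_{ba}|\le1$, and $\mathcal V_{ba}=\operatorname{sgn}\mathcal Q_{ab}$ when $\mathcal Q_{ab}\neq0$. The identity $(\mathcal V\mathcal Q)_{bb}=1$ therefore says that every column of $\mathcal Q$ has unit $\ell_1$ norm.

If $0<|\mathcal Q_{ab}|<1$, there is thus a row $a'\ne a$ with $\mathcal Q_{a'b}\ne0$. Since $|\mathcal V_{ba'}|=1$, the identity $(\mathcal Q\mathcal V)_{aa'}=0$ gives $|\mathcal Q_{ab}|\le1-|\mathcal Q_{ab}|$. A row with several nonzero entries therefore has entries of magnitude at most $1/2$ and squared $\ell_2$ norm at most $1/2$. Inequality (1) completes the proof. ∎

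## 4. A FAMILY OF SPURIOUS LOCAL MAXIMA

Call a pair $(n,k)$ *admissible* if $4\mid n$, $k$ is odd, and $n^{39/20}\le k\le2n^{39/20}$.

**Theorem 2:** For every admissible pair with $n$ sufficiently large, there is a polynomial
$$q_{n,k}(z)=q_1z^{nk}+q_2z^{-nk}-q_3z^{2+k}-q_4z^{2-k},\qquad q_1,\dots,q_4=\tfrac14+O(n^{-2}),$$
with the following property. Let $Q$ be a $p\times p$ diagonal matrix whose diagonal entries are such polynomials or $1$, with $Q\neq I$. Then $Q$ is a spurious inherent local maximum. Every continuous path from $Q$ to a perfect separator passes through a value of $F$ smaller than $F(Q)$.

Consequently, in the setup of Section 2 and for all sufficiently large $M$, the objective $J$ has at least $c_pM^p$ spurious local maxima that are inequivalent under output scalings, delays and permutations. Here $c_p>0$ depends only on $p$.

The proof uses two elementary limits. Define
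$$\chi(Z)=\frac{e^Z}{e^Z-1}-\mathbf 1_{\{\operatorname{Re}Z>0\}},\qquad \Phi(y)=\mathrm{p.v.}\!\int_{\mathbb R}\chi(x^2-y^2)\,dx,$$
and, for odd $L$, let $S_L=\frac1L\sum_{j=1}^{(L-1)/2}\tan(j\pi/L)$.

**Lemma:** (a) $S_L=\pi^{-1}\log L+C+O(L^{-2})$ for a constant $C$. In particular, $n(S_{n+1}-S_{n-1})\to2/\pi$.

(b) On $(0,\infty)$, $\Phi$ is continuous and $O((1+y)^{-3})$, and $\int_0^\infty\Phi=-\pi^2/4$.

**Proof:** (a) Split $\tan u$ into $(\pi/2-u)^{-1}$ and a smooth remainder, which equals $-2/\pi$ at $0$. The first part gives a harmonic sum, equal to $\pi^{-1}(\log L-1/L)+C_1+O(L^{-2})$. The midpoint rule on $[\pi/2L,\pi/2]$ gives $C_2+1/(\pi L)+O(L^{-2})$ for the remainder.

(b) Since $\chi$ is odd,
$$\Phi(y)=\int_0^\infty\frac{b(s,y)}{e^s-1}ds,\qquad b(s,y)=(y^2+s)^{-1/2}-\mathbf 1_{\{s<y^2\}}(y^2-s)^{-1/2}.$$
Continuity and decay follow, because $b=O(s/y^3)$ for $s\le y^2/2$. Also $\int_0^\infty b\,ds/s=\mathrm{p.v.}\int dx/(x^2-y^2)=0$. Subtracting this integral and using $|\chi(s)-1/s|\le\min(1,1/s)$ gives boundedness near $y=0$.

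Put $B(Y)=\int_0^Yb(1,y)\,dy$. This is the length of $\{\vartheta>0:\sinh\vartheta<Y<\cosh\vartheta\}$, and $B(\infty)=0$. Fubini's theorem applies on $y\ge\epsilon$, since $\int_\epsilon^\infty|b|\,dy=O(\min(1,s/\epsilon^2))$. Substituting $s=\epsilon^2/Y^2$ and letting $\epsilon\to0$, we obtain
$$\int_\epsilon^\infty\Phi=-\int_0^\infty\frac{B(\epsilon/\sqrt s)}{e^s-1}ds\ \to\ -2\int_0^\infty B(Y)\frac{dY}Y=-2\int_0^\infty\log\coth\vartheta\,d\vartheta=-\frac{\pi^2}4.\quad∎$$

**Proof of Theorem 2:** Steps 1–5 find a maximum among polynomials with the four prescribed lags. Steps 6 and 7 show that activating any other coefficient lowers $F$.

*Step 1: Parametrization.* Put
$$K=2k,\qquad N=nK,\qquad\kappa=\frac{\pi^2K}{2n^2}\asymp n^{-1/20},\qquad j_0=\lfloor n^{1/10}\rfloor.$$
Write $z=e^{i\theta}$ and $u=k\theta$. Up to positive scaling, the polynomials with the lags and signs of $q_{n,k}$ are
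$$q=g_1-z^2g_2,\qquad g_1=\cos(nu-i\alpha),\qquad g_2=e^\rho\cos(u-i\beta),$$
and $\|q\|_1=\cosh\alpha+e^\rho\cosh\beta$. We consider the parameters
$$\rho=\frac{\pi^2\lambda}{2n^2},\quad\beta=-\frac\sigma N,\quad\alpha=\frac\tau N,\qquad \tfrac14\le\lambda\le\tfrac12,\quad0\le\sigma\le7,\quad|\tau|\le\frac\sigma7.\tag{3}$$
All estimates are for $n\to\infty$, uniformly over (3) and over admissible $k$.

The shift $\theta\mapsto\theta+\pi/k$ fixes $g_1$ and multiplies $z^2g_2$ by $-e^{2\pi i/k}$, a primitive $K$th root of unity. The product of the $K$ shifted copies of $q$ is therefore $g_1^K-e^{4iu}g_2^K$. By periodicity and conjugate symmetry,
$$\mu(q)=\frac2\pi\int_0^{\pi/2}\Big(\log|g_1|+\frac1K\log|1-e^{Z}|\Big)du,\qquad e^Z=e^{4iu}(g_2/g_1)^K.\tag{4}$$
Divide $[0,\pi/2]$ into *cells* $|nu-j\pi|<\pi/2$, $0\le j\le n/2$. On each cell take $Z=t+i\phi$, where
$$t=K\log|g_2/g_1|,\qquad\phi=4u+K\big[\arctan(\tanh\beta\tan u)-\arctan(\tanh\alpha\tan nu)\big].$$

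*Step 2: The zeros of $t$.* Let $t_0=\log|\cos u/\cos nu|$ and $\gamma=\max(|\cos u|,|\cos nu|)$. Since $n$ is even, $\gamma\ge1/(2n)$. It follows that
$$t/K=t_0+O(n^{-2})\quad\text{where }|t_0|\le2.\tag{5}$$
Elsewhere $t$ has the sign of $t_0$, and $|t|\ge K$.

The function $t_0$ is convex on the cells $j<n/2$ and decreasing on the last cell. Its positive zeros are
$$u_j^\pm=\frac{j\pi}{n\pm1},\qquad1\le j<\frac{n\pm1}2,$$
and $\tan nu_j^\pm=\mp\tan u_j^\pm$. We surround the zeros by two kinds of windows.

The *inner windows*, for $0\le j\le j_0$, are given by $u=\pi j/n+\pi x/n^2$ with $|x|\le2j_0$, and with $x\ge0$ if $j=0$. Taylor expansion gives
$$Z=Z_j+O(j_0^2/n),\qquad Z_j=\kappa(x^2-j^2+\lambda).\tag{6}$$
This holds for complex $|x|\le3j_0$, so it may be differentiated. For $j=0$ we have $t\gtrsim\kappa$. For $j\ge1$ we have $\phi\asymp j/n$ on the window, and $t$ has exactly two zeros there. They are simple and lie at $\pm x_j+O(j_0^2/(\kappa n))$, where $x_j=\sqrt{j^2-\lambda}$.

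The *outer windows*, for $v=u_j^\pm$ with $j>j_0$, are given by $|u-v|\le\sin v\cos v/(4n)$. Here $\sin v\asymp j/n$, $\cos v\gtrsim1/n$ and $|\tan nu|\asymp\tan u\asymp\tan v$. With primes denoting derivatives in $u$,
$$Z'=K[n\tan(nu-i\alpha)-\tan(u-i\beta)]+4i=Kt_0'\,(1+O(1/K)),\tag{7}$$
$$|t'|\asymp N\tan v,\qquad|Z''|\lesssim nN\sec^2v.$$
At the endpoints $|t_0|\asymp\sin^2v$. By (5), $t$ has exactly one zero in the window.

Outside all windows, convexity or monotonicity gives $|t_0|\gtrsim j_0^2/n^2$, and hence $|t|\gtrsim n^{3/20}$. The zeros of $t$ are thus precisely points
$$c_j^\pm=u_j^\pm+O(n^{-3}\cot u_j^\pm).\tag{8}$$

At an outer zero $c$, (8) gives $\tan c=(1+O(j^{-2}))\tan v$ and $\tan nc=\mp(1+O(j^{-2}))\tan v$. Therefore
$$\phi(c)=4v-\big(\sigma\mp\tau+O(j^{-2})\big)\frac{\tan v}n.\tag{9}$$
We have $0\le\sigma\mp\tau\le8<\pi^2$ and $4v\le2\pi-2\pi/(n+1)$. Since $\tan v/v$ is increasing, $\tan v/n\le(4/\pi^2+o(1))v$. The error term in (9) is $O(n^{-2})$. Hence
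$$\phi(c)\gtrsim1/n,\qquad 2\pi-\phi(c)\gtrsim1/n.$$
By (7), $|\phi'|\le|t'|$ on the outer windows. Together with the inner estimates, this shows that everywhere
$$\operatorname{dist}(Z,2\pi i\mathbb Z)\gtrsim|t|+1/n.\tag{10}$$
As $g_1$ and $g_2$ have no common real zero, $q$ has no zero on the unit circle for any parameters in (3).

*Step 3: Integrals over the windows.* Differentiating (4) gives
$$\frac2\pi\operatorname{Re}\int_0^{\pi/2}a(u)\big(\mathbf 1_E+\chi(Z)\big)du,\qquad E=\{t>0\},\tag{11}$$
with $a=1$ for $\partial_\rho\mu$ and $a=i\tan(u-i\beta)$ for $\partial_\beta\mu$. Outside the windows, $|a\chi|\lesssim ne^{-|t|/2}$, which is smaller than any power of $1/n$.

On an outer window, $\chi$ has the primitive $\log(1-e^{Z})$ for $t<0$ and $\log(1-e^{-Z})$ for $t>0$. Both are bounded in modulus by $-\log(1-e^{-|t|})$, which is integrable in $t$. At $t=0$ the first minus the second is $i(\phi-\pi)$. Integration by parts gives, up to negligible endpoint terms,
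$$\int a\chi\,du=-i(\pi-\phi(c))\operatorname{sgn}(t')\frac{a(c)}{Z'(c)}+O\Big(\frac{\sup|(a/Z')'|}{N\tan v}\Big).$$

For $a=1$, the main term has real part $O(\cot v/(KN))$, and the remainder is $O(n/(N^2\sin^3v))$. The outer windows thus contribute
$$O\big(K^{-2}\log n+1/(K\kappa j_0^2)\big)=o(1/K)$$
to $\partial_\rho\mu$.

For $a=i\tan(u-i\beta)$, the remainders are $O(n/(N^2\sin^2v))$ and sum to $O(1/(N\kappa j_0))=o(1/N)$. By (7) and (9), each main term contributes $D_j^\pm+O((j^{-2}+K^{-1})/N)$ to (11), where
$$D_j^\pm=\frac2{\pi K(n\pm1)}\Big(\pi-4u_j^\pm+\frac{\sigma\mp\tau}n\tan u_j^\pm\Big).$$
The outer contribution to $\partial_\beta\mu$ is therefore $\sum_{j>j_0,\pm}D_j^\pm+o(1/N)$.

On an inner window with $j\ge1$, consider the meromorphic integrand $e^Z/(e^Z-1)$. Indent the $x$ path by semicircles of radius $1/j_0$, above $x_j$ and below $-x_j$. On the two half discs, $Z=o(1)$ and $dZ/dx=\pm2\kappa x_j(1+o(1))$. So $\operatorname{Im}Z$ remains positive there, and no pole is crossed.

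On the new path, $Z_j$ stays at distance $\gtrsim\kappa/j_0$ from $2\pi i\mathbb Z$. By (6), replacing $Z$ by $Z_j$ costs
$$O\big(j_0\cdot(j_0/\kappa)^2\cdot j_0^2/n\big)=O(j_0^6/n).$$
Replacing $\mathbf 1_E$ by $\mathbf 1_{\{Z_j>0\}}$ costs less. Collecting the two half residues, we get
$$\int\chi(Z)\,dx=\frac{\Phi(\sqrt\kappa\,x_j)}{\sqrt\kappa}-\frac{i\pi}{\kappa x_j}+O(j_0^6/n).\tag{12}$$
For $j=0$, (6) and dominated convergence give $\int\chi(Z)dx=\kappa^{-1}(\pi/(2\sqrt\lambda)+o(1))$.

Now $\frac2\pi du=2n^{-2}dx$. The real parts in (12) form a Riemann sum for $\int_0^\infty\Phi$, because $j-1<x_j<j$ and $\sqrt\kappa\,j_0\to\infty$. By the Lemma, the inner contribution to $\partial_\rho\mu$ is
$$\frac2{n^2\kappa}\Big(\frac\pi{2\sqrt\lambda}-\frac{\pi^2}4+o(1)\Big)=\frac1K\Big(\frac2{\pi\sqrt\lambda}-1+o(1)\Big).$$

For $\partial_\beta\mu$, we have $a=i\pi j/n+O(j_0/n^2)$ and $e^Z/(e^Z-1)=O(j_0/\kappa)$ on the same paths, including the one for $j=0$. By (12), the inner contribution is
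$$\frac4N\sum_{j=1}^{j_0}\frac j{x_j}+O(j_0^8/n^4),$$
and the error is $o(1/N)$.

*Step 4: The gradient.* The set $E$ is the union of $[0,c_1^+)$ and the intervals $(c_j^-,c_{j+1}^+)$. Using (8) and $\sum_{j\le(L-1)/2}j\pi/L=\frac\pi8(L-1/L)$, we find
$$\frac2\pi|E|=\frac12+O(n^{-2}\log n),\qquad\int_E\sec^2u\,du=(n+1)S_{n+1}-(n-1)S_{n-1}+o(1).$$
On $E$ we have $\operatorname{Re}\,i\tan(u-i\beta)=\beta\sec^2u\,(1+O(K^{-2}))$.

Summing $D_j^\pm$ over all indices gives
$$N\sum_{j,\pm}D_j^\pm=-2+\frac{2\sigma}\pi(S_{n+1}+S_{n-1})+o(1).$$
For $j\le j_0$ we have $N(D_j^++D_j^-)=4+O(j/n)$. Define
$$A(\lambda)=\sum_{j\ge1}\Big(\frac j{\sqrt{j^2-\lambda}}-1\Big).$$
Adding the contributions of $E$ and of both kinds of windows yields
$$N\partial_\beta\mu=4A(\lambda)-2-\frac{2\sigma n}\pi(S_{n+1}-S_{n-1})+o(1)=4A(\lambda)-2-\frac{4\sigma}{\pi^2}+o(1).$$

For $\partial_\alpha\mu$ we use the winding number of $q$. At $\sigma=\tau=0$, $\operatorname{Im}q=-e^\rho\sin2\theta\cos k\theta$. Wherever $\cos k\theta=0$, which includes $\theta=\pm\pi/2$, we have $q=1$ because $4\mid n$. Also $q(-1)>0>q(1)$. So $q$ crosses the negative axis once, counterclockwise, and its winding number is $1$. By Step 2 the same is true throughout the connected set (3).

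Differentiating $\mu(q(e^sz))$ at $s=0$ now gives
$$nk\,\partial_\alpha\mu+k\,\partial_\beta\mu+2\,\partial_\rho\mu=1.$$
Since $\partial_\rho\mu=\frac12+O(1/K)$ and $\partial_\beta\mu=O(1/N)$, it follows that $N\partial_\alpha\mu=o(1)$. Subtracting the derivatives of $\log\|q\|_1$, we arrive at
$$\begin{aligned}K\,\partial_\rho F&=\frac2{\pi\sqrt\lambda}-1+o(1),\\-N\,\partial_\beta F&=2-4A(\lambda)-\Big(\frac12-\frac4{\pi^2}\Big)\sigma+o(1),\\N\,\partial_\alpha F&=-\frac\tau2+o(1).\end{aligned}\tag{13}$$
The left sides are positive multiples of $\partial_\lambda F$, $\partial_\sigma F$ and $\partial_\tau F$.

*Step 5: A trapping box.* The limits in (13) vanish at
$$\lambda_*=\frac4{\pi^2},\qquad\sigma_*=\frac{2-4A(\lambda_*)}{1/2-4/\pi^2},\qquad\tau_*=0.$$
The first two terms of $A(\lambda_*)$ are $0.296\ldots$ and $0.054\ldots$. For $j\ge2$, the $j$th term is at most $\lambda_*/(2(j^2-\lambda_*))<0.23/j^2$. Hence $0.35<A(\lambda_*)<0.45$ and $2<\sigma_*<6.4$, so the point is interior to (3).

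Choose a small box centered at this point, with its $\lambda$ side much shorter than its $\sigma$ side. By (13), for large $n$ the outward derivative of $F$ is negative on every face. The maximum of $F$ over the box is therefore attained only in the interior. We take $q_{n,k}$ to be one half of a maximizer.

*Step 6: The other lags.* Let $V(l)=\frac1{2\pi}\int_0^{2\pi}z^l/q\,d\theta$. This is the derivative of $\mu(q)$ with respect to the coefficient of $z^l$. We claim that
$$\sup_{l\notin\{\pm nk,\,2\pm k\}}|V(l)|\le\frac4{\pi^2}+o(1).\tag{14}$$
As in the Boyd–Lawton limit theorem [9], we compare $q$ with a polynomial in independent variables. The singularity of $1/q$ requires a separate estimate first.

Let $\omega\in[-\pi,\pi]$ be the argument of $z^2g_2/g_1$. Over the $K$ shifts in Step 1, $\omega$ runs through the solutions of $K\omega\equiv\phi\pmod{2\pi}$, and
$$|q|\gtrsim\gamma\big(\min(1,|t|/K)+|\omega|\big).$$

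For the shifts with $|\omega|\ge\pi/K$, (5) lets us replace $t/K$ by $t_0$. Summing over these shifts gives
$$\frac1K\sum|q|^{-11/10}\lesssim\gamma^{-11/10}\min(1,|t_0|)^{-1/10}\lesssim\gamma^{-9/10}\,\big|\sin((n+1)u)\sin((n-1)u)\big|^{-1/10}.$$
The set $\{\gamma<y\}$ is empty for $y\le1/(2n)$. Otherwise it meets $O(ny)$ cells, each in measure $O(y/n)$. Thus $\int\gamma^{-3/2}du=O(1)$. Hölder's inequality with exponents $5/3,5,5$ shows that the last expression has a bounded integral in $u$.

At most one shift has $|\omega|<\pi/K$. By (10), its contribution to $\int|q|^{-1}d\theta$ is at most a constant times
$$\int_0^{\pi/2}\frac{du}{\gamma\min(K,\,|t|+1/n)}.$$
This is $O(n^{-3/20})$ outside the windows, $O(j_0^2/n)$ on all inner windows together, and $O(\log n/(N\sin v))$ on each outer window. The total is $o(1)$. Hence, for fixed $\delta>0$,
$$\int_{|q|<\delta}|q|^{-1}d\theta\le C\delta^{1/10}+o(1).\tag{15}$$

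Next, let $f=f_1-f_2$ on the torus $\mathbb T^4$, where $f_1=(\zeta_1+\zeta_2)/2$ and $f_2=(\zeta_3+\zeta_4)/2$. The function $1/f$ is integrable, by the same estimate with $u$ and $nu$ replaced by independent angles. Its coefficients $h_\nu=\mathbb E[\zeta^\nu/f]$ vanish unless $\sum\nu_r=1$, and $|h_\nu|$ is symmetric in the entries of $\nu$.

If such a $\nu$ is not a standard basis vector, two of its entries sum to at least $2$, say $\nu_1+\nu_2=r+1$ with $r\ge1$. Averaging over a common rotation of $\zeta_1,\zeta_2$ replaces $1/f$ by $f_2^rf_1^{-r-1}\mathbf 1_{\{|f_2|<|f_1|\}}$. Therefore
$$|h_\nu|\le\mathbb E\Big[\frac{|f_2|}{|f_1|^2}\mathbf 1_{\{|f_2|<|f_1|\}}\Big]=\frac4{\pi^2}\int_0^{\pi/2}\frac{1-\cos y}{\sin^2y}dy=\frac4{\pi^2}.\tag{16}$$

Put $e=(nk,-nk,2+k,2-k)$, so that $q=f(z^e)+O(n^{-2})$. Fix $\epsilon>0$. For small $\delta$, approximate the continuous function $\bar f/\max(|f|,\delta)^2$ uniformly by a Fejér mean $P$, which is homogeneous of degree $-1$. By (15), we can arrange that
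$$\|P-1/f\|_{L^1(\mathbb T^4)}<\epsilon,\qquad\|P(z^e)-1/q\|_{L^1(\mathbb T)}<\epsilon$$
for all large $n$.

For large $n$, the map $\nu\mapsto\nu\cdot e$ is injective on any fixed finite subset of $\{\sum\nu_r=1\}$. So for each lag $l$ in (14), the mean of $z^lP(z^e)$ is either zero or within $\epsilon$ of one coefficient covered by (16). Thus $|V(l)|\le4/\pi^2+2\epsilon$, which proves (14).

*Step 7: Completion.* Let $\mathcal C$ be the compact set of diagonal matrices obtained from $Q$ by letting each nonconstant entry range over its box. On $\mathcal C$, the derivatives of $\mu\circ\det$ with respect to off-diagonal coefficients vanish. So do those for the unused lags of a constant entry. For the unused lags of the other entries, (14) applies, and $4/\pi^2<1/2=\lim1/\|q\|_1$.

These derivatives are Fourier coefficients of the inverse matrix, so they vary continuously under $\ell_1$ perturbations, uniformly in the lag. Hence there are $c,\delta>0$ such that
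$$F(Q'+\Delta)\le F(Q')-c\|\Delta\|_1$$
whenever $Q'\in\mathcal C$, $\|\Delta\|_1\le\delta$, and $\Delta$ vanishes on the support of $Q$.

The positive row scalings of these matrices $Q'+\Delta$ form a neighborhood of $Q$. It contains no perfect separator, and $F\le F(Q)$ on it. A path leaving it must reach a face of a box or the level $\|\Delta\|_1=\delta$. In either case $F<F(Q)$ there.

Finally, $\mathbb W=z^DQ\Upsilon^{-1}\mathbb W_0$ realizes $Q$ up to a delay. If all pairs used satisfy $nk\le D$, this separator is causal, with order at most $2D$ plus the order of $\mathbb W_0$. The number of admissible pairs with $nk\le D$ is of order $D$. Choosing one pair for each source gives the stated count. ∎

## 5. TIME-VARYING SEPARATORS AND CONCLUSION

An FIR system with period $T$ acts on blocks of $T$ samples as a time-invariant system with $pT$ sources. Let $F_T$ be the objective (1) of the blocked system. The next theorem carries the saddle point property of [5], [6] over to this larger class.

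**Theorem 3:** If $Q$ is a spurious inherent local maximum, then for all sufficiently large $T$ it is not a local maximum of $F_T$.

**Proof:** Normalize the rows, and use $\mathcal Q$ and $\mathcal V$ from the proof of Theorem 1. Two distinct rows $a,a'$ have nonzero entries in a common column $b$, with signs $s,s'$. Let $\Delta$ have row $a$ equal to $s\mathbf e_b^T-\mathcal Q_{a,:}$ and row $a'$ equal to $\mathcal Q_{a',:}-s'\mathbf e_b^T$. Repeat these rows with period $T$, and set all other rows to zero. For small $|\epsilon|$, every row of $\mathcal Q+\epsilon\Delta$ has unit $\ell_1$ norm.

Put $U=\Delta\mathcal V$. The first two derivatives of $F_T(\mathcal Q+\epsilon\Delta)$ at $0$ are $\operatorname{tr}U$ and $-\operatorname{tr}U^2$, with traces taken over one period. By (2),
$$U_{aa}=U_{a'a'}=0,\qquad U_{aa'}=-U_{a'a}=ss'.$$
The remaining terms of $\operatorname{tr}U^2$ link these rows to their translates by nonzero multiples of $T$. Their sum tends to zero, because $\mathcal V$ decays exponentially away from the diagonal by Theorem 1. The first derivative is therefore $0$, and the second tends to $2$. ∎

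The absence of spurious maxima in instantaneous BCA thus fails for the convolutive objective. The escape direction in Theorem 3 treats two output samples in opposite ways, which a time-invariant filter cannot do when both samples belong to the same output.

The neighborhoods exhibited in Theorem 2 are small, and the smallest length at which spurious maxima occur has not been determined. The results concern the exact objective, and do not estimate how often the finite-sample iteration of [3] is trapped. They rule out a guarantee of convergence from every initialization for continuous ascent of $J$ with long separators. On the other hand, any inherent local maximum with $J>J_{\max}-\frac12\log2$ is a perfect separator.
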